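# THE DEPENDENCE OF THE MINIMUM ON THE DELAYS IN LINEAR OPTIMAL CONTROL PROBLEMS WITH MIXED RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the minimum of a linear optimal control problem depends on the delays when these enter the mixed restrictions. The coefficients are constant, the controls lie in a compact convex set, and two conditions of Slater type are assumed. The minimum is then locally Hölder continuous with exponent 1/2, whether or not the delays are commensurable.

It is locally Lipschitz if the restrictions contain at most one control delay. For two control delays the exponent 1/2 is best possible. For three, it cannot be improved even by discarding a null set of delays: for every $\gamma>1/2$ there is a problem whose minimum violates the Hölder condition of order $\gamma$ at every point of a set of positive measure.

**Introduction.** In [1] Tsintsadze takes the restrictions off in linear optimal problems whose mixed restrictions contain several control delays, and he allows these delays to be incommensurable. The usual alternative, reduction to a problem without delays [2], requires commensurability. An arbitrarily small error in the delays can create or destroy commensurability. It is therefore natural to ask by how much the minimum can change when the delays change by $\varepsilon$.

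For problems without mixed restrictions, continuity of the minimum under perturbations and variation formulas with respect to delays were studied by Kharatishvili and Tadumadze [3], [4]. Bonalli, Hérissé and Trélat [5] proved continuity of extremals in the delays. Gugat and Hante [6] showed that, under Slater's condition, the minimum of a linear-convex problem is Lipschitz under Lipschitz perturbations of the restrictions. A change of a control delay is not such a perturbation, since the shift of a measurable control need not be Lipschitz in the delay in any $L_p$. We know of no earlier modulus of continuity for the case where control delays enter the restrictions.

For the class of problems described in the abstract we find the exact exponent. Theorem 1 gives the bound $C\sqrt\varepsilon$. Theorem 2 shows that Lipschitz dependence holds for one control delay in the restrictions and fails for two. Theorems 3 and 4 show that with three control delays the square root is not caused by a few exceptional values of the delays. In particular, the minimum need not be differentiable almost everywhere.

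The upper bound uses the global form of the Lagrange principle, as in [1], together with smoothing. Balancing a smoothing error against a shift error is a familiar device; see, e.g., [7]. The lower bounds in Section 3 adapt the dyadic summation by which Marks and Unger [8, Lemma 4.2] obtain bounded flows from Laczkovich's discrepancy estimates for squaring the circle.

**1. Setting of the Problem. The Main Theorem and Its Proof.** Fix $T,\rho>0$, an absolutely continuous function $\varphi$ on $[-\rho,0]$ and a nonempty compact convex set $U\subset R^r$. Let
$$\omega=(\tau_1,\dots,\tau_p,\vartheta_1,\dots,\vartheta_q)\in(0,\rho)^{p+q},\qquad \tau_0=\vartheta_0=0,$$
and put
$$g_\omega(x,u)(t)=\sum_{i=0}^pG_ix(t-\tau_i)+\sum_{j=0}^qD_ju(t-\vartheta_j)+b\in R^m,$$
where $G_i$, $D_j$, $b$ are constant. Let $f^0_\omega$ and $f_\omega$ be expressions of the same form, with their own constant coefficients. Consider the problem
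$$J_\omega(u)=\int_0^Tf^0_\omega(x,u)\,dt\to\min,\tag{1}$$
$$\dot x=f_\omega(x,u)\ \text{ on }[0,T],\qquad x=\varphi\ \text{ on }[-\rho,0],\tag{2}$$
$$g_\omega(x,u)\le0\ \text{ almost everywhere on }[0,T],\tag{3}$$
$$Ex(T)=e,\qquad u\in\mathcal U.\tag{4}$$
Here $\mathcal U$ is the set of measurable functions $[-\rho,T]\to U$, and the matrix $E$ has $\nu\ge0$ rows. The case $E=I$ is the fixed right end, and $\nu=0$ is the free one. This is the problem (66)–(70) of [1], with the restriction $u(t)\in U$ added.

Denote the minimum by $V(\omega)$ and the solution of (2) by $x_\omega[u]$, and put $g_\omega[u]=g_\omega(x_\omega[u],u)$. A control $u\in\mathcal U$ is *strict* if it is continuous and $g_\omega[u]<0$ on $[0,T]$. In place of the condition of generality of [1] we use the following notion. The problem is *regular* at $\omega$ if:

a) strict controls exist, and $e$ is an interior point of the set of the corresponding vectors $Ex(T)$;

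b) for every admissible process $(x,u)$ there is a continuous $v\in\mathcal U$ with $g_\omega(x,v)<0$ on $[0,T]$.

The Lagrange function is
$$\mathcal L_\omega(u,\mu,\lambda)=J_\omega(u)+\int_0^T\mu\cdot g_\omega[u]\,dt+\lambda\cdot(Ex_\omega[u](T)-e).$$
A *multiplier* at $\omega$ is a pair $\mu\in L_\infty^m[0,T]$, $\lambda\in R^\nu$ such that $\mu\ge0$ and
$$V(\omega)\le\mathcal L_\omega(u,\mu,\lambda)\quad\text{for all }u\in\mathcal U.\tag{5}$$
Every optimal control $\widehat u$ obviously satisfies
$$\mathcal L_\omega(\widehat u,\widetilde\mu,\widetilde\lambda)\le V(\omega)\quad\text{for all }\widetilde\mu\ge0\text{ and all }\widetilde\lambda.\tag{6}$$

**Theorem 1.** *Let the problem* (1)–(4) *be regular at $\omega^0$. Then there are a neighborhood $\Omega$ of $\omega^0$ and a constant $C$ such that the problem is solvable for all $\omega\in\Omega$ and*
$$|V(\omega')-V(\omega)|\le C|\omega'-\omega|^{1/2},\qquad\omega,\omega'\in\Omega.\tag{7}$$
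*Moreover, for each fixed $\omega\in\Omega$ we have $V(\omega')-V(\omega)=o(|\omega'-\omega|^{1/2})$ as $\omega'\to\omega$.*

*Proof.* After a translation of $U$ we may assume that $0\in U$. Controls and functions $\mu$ are extended by zero to the whole line. We write
$$\varepsilon=|\omega'-\omega|,\qquad S_ay(t)=y(t-a),\qquad [u]=\max_{-\rho\le s\le t\le T}\Big|\int_s^tu\Big|.$$
The letter $C$ denotes constants independent of the delays and the controls. We establish four properties.

*Property 1. The functions $x_\omega[u]$ are uniformly bounded and have uniformly bounded variation, and*
$$\|x_{\omega'}[u']-x_\omega[u]\|_\infty+|J_{\omega'}(u')-J_\omega(u)|\le C([u'-u]+\varepsilon).\tag{8}$$

The first assertion follows from Gronwall's inequality and (2). For bounded $y$ we have $|\int_0^t(S_ay-S_{a'}y)|\le2\|y\|_\infty|a-a'|$. Subtracting the integral forms of (2), using this bound and applying Gronwall's inequality again, we get (8).

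*Property 2. There are $\delta>0$ and a neighborhood $\Omega$ of $\omega^0$ such that for every $\omega\in\Omega$:*

(i) *for each $y\in R^\nu$ with $|y|\le\delta$, some $u\in\mathcal U$ satisfies $g_\omega[u]\le-\delta$ and $Ex_\omega[u](T)=e+y$;*

(ii) *an optimal process exists, and for every admissible $(x,u)$ some $v\in\mathcal U$ satisfies $g_\omega(x,v)\le-\delta$.*

By a), there are finitely many strict controls at $\omega^0$ such that the convex hull of their vectors $Ex(T)$ has $e$ as an interior point. By (8) and uniform continuity, both facts persist, with a uniform margin, for $\omega$ near $\omega^0$. Convex combinations of these controls give (i).

Now let $\omega_n\to\omega$, and let $u_n$ be admissible at $\omega_n$. Along a subsequence, $u_n$ converges weakly* to some $u\in\mathcal U$. Then $[u_n-u]\to0$. Hence the trajectories converge uniformly, the costs converge, and the shifted controls converge weakly*. So $u$ is admissible at $\omega$. With $\omega_n\equiv\omega$ this gives the existence of an optimal process.

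If the second part of (ii) failed for every $\delta$ and $\Omega$, there would be $\omega_n\to\omega^0$ and admissible $(x_n,u_n)$ for which no $v$ exists with $\delta=1/n$. Apply b) to a limit process. The resulting continuous $v$ serves for all large $n$ in the subsequence, a contradiction.

*Property 3. At every $\omega\in\Omega$ there is a multiplier with $\|\mu\|_\infty+|\lambda|\le C$.*

This step is auxiliary and we claim no novelty for it. We include the proof because uniformity in $\omega$ is needed. As in the proof of [1, Theorem 1], consider the convex set
$$\{(\sigma,z,y)\in R\times L_\infty^m\times R^\nu:\ \exists u\in\mathcal U,\ \ \sigma>J_\omega(u)-V(\omega),\ z\ge g_\omega[u],\ y=Ex_\omega[u](T)-e\}.$$
It does not contain zero. By (i), it contains all points with $\sigma>\sigma_0:=2\sup|J|$, $\|z\|_\infty\le\delta$, $|y|\le\delta$. Hence some nonzero functional $(\psi_0,\mu,\lambda)$, with $\mu\in(L_\infty^m)^*$, is nonnegative on it. Necessarily $\psi_0\ge0$, $\mu\ge0$ and $\delta(\|\mu\|+|\lambda|)\le\psi_0\sigma_0$. So we may take $\psi_0=1$. Then $\|\mu\|+|\lambda|\le C$, and (5) holds with $\langle\mu,g_\omega[u]\rangle$ in place of the integral.

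It remains to show that $\mu$ is a bounded function. For a measurable set $A\subset[0,T]$ and $\eta>0$ put
$$\chi(t)=\sup_{n\in Z^q}e^{-\eta(|n_1|+\dots+|n_q|)}\,1_A(t+n_1\vartheta_1+\dots+n_q\vartheta_q).$$
Then
$$1_A\le\chi\le1,\qquad\|\chi\|_1\le C_\eta|A|,\qquad|S_{\vartheta_j}\chi-\chi|\le(e^\eta-1)\chi .$$
Let $(\widehat x,\widehat u)$ be optimal, take $v$ from (ii), and put $u=\widehat u+\chi(v-\widehat u)\in\mathcal U$. By (8), passing from $\widehat u$ to $u$ changes the trajectory and the cost by at most $C\|\chi\|_1$. Therefore, coordinatewise,
$$g_\omega[u]\le(1-\chi)g_\omega(\widehat x,\widehat u)+\chi g_\omega(\widehat x,v)+C(e^\eta-1)\chi+C\|\chi\|_1\le-\tfrac\delta2\chi+C\|\chi\|_1,$$
where $\eta$ has been fixed so small that $C(e^\eta-1)\le\delta/2$.

Substituting $u$ into (5) gives $\sum_i\langle\mu_i,\chi\rangle\le C\|\chi\|_1$. Thus $0\le\langle\mu_i,1_A\rangle\le C|A|$ for every $A$. Consequently each $\mu_i$ is given by a function with values in $[0,C]$.

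*Property 4. Let $0<h\le1$. Let $Q$ be a linear operator on bounded functions on the line, acting coordinatewise, with adjoint $Q^*$. Suppose that, for functions supported in $[-\rho,T+\rho]$:*

- *$Q$ takes $U$-valued functions to $U$-valued functions;*
- *$Q^*$ preserves nonnegativity, does not increase the $L_\infty$ norm, and enlarges supports by at most $h$;*
- *$\|Qy-y\|_1+\|Q^*y-y\|_1\le Ch\operatorname{Var}y$.*

*Then for $u\in\mathcal U$ and $\|\mu\|_\infty+|\lambda|\le C$,*
$$\mathcal L_{\omega'}(Qu,\mu,\lambda)-\mathcal L_\omega(u,Q^*\mu,\lambda)=\sum_{j=0}^q\int_R\mu\cdot D_j(S_{\vartheta_j'}Q-QS_{\vartheta_j})u\,dt+O(h+\varepsilon).\tag{9}$$
*On the left, $Qu$ is restricted to $[-\rho,T]$ and $Q^*\mu$ to $[0,T]$.*

Applying the third assumption to indicators of intervals gives $[Qu-u]\le Ch$. By (8), the cost terms and the terminal terms on the left of (9) differ by $O(h+\varepsilon)$.

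Let $y=\sum_iG_iS_{\tau_i}x_\omega[u]+b$ on $[0,T]$ and $y=0$ elsewhere. Define $y'$ in the same way from $\omega'$ and $Qu$. By Property 1, $\operatorname{Var}y\le C$ and $\|y'-y\|_1\le C(h+\varepsilon)$. Since $Q^*\mu$ is bounded and vanishes outside $[-h,T+h]$,
$$\int_0^TQ^*\mu\cdot g_\omega[u]\,dt=\int_R\mu\cdot\Big(Qy+\sum_jD_jQS_{\vartheta_j}u\Big)dt+O(h).$$
On the other hand,
$$\int_0^T\mu\cdot g_{\omega'}[Qu]\,dt=\int_R\mu\cdot\Big(y'+\sum_jD_jS_{\vartheta'_j}Qu\Big)dt.$$
As $\|Qy-y'\|_1\le C(h+\varepsilon)$, this proves (9).

We can now finish the proof. Fix a smooth even probability density supported in $[-1,1]$. Let $Qy=Q^*y=y^h$ be the convolution of $y$ with this density rescaled to $[-h,h]$. This operator satisfies the assumptions of Property 4 and commutes with shifts. The $j$-th integral in (9) therefore equals
$$\int_R\mu\cdot D_j(S_{\vartheta'_j}-S_{\vartheta_j})u^h\,dt=\int_R(S_{-\vartheta'_j}-S_{-\vartheta_j})\mu^h\cdot D_ju\,dt .$$
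Its modulus is at most $C\varepsilon\min(N_h(u),N_h(\mu))$, where $N_h(y)=\|dy^h/dt\|_1$.

Let $\widehat u,\mu,\lambda$ and $\widehat u',\mu',\lambda'$ be optimal controls and multipliers at $\omega$ and $\omega'$, as in Properties 2 and 3. By (5) and (9),
$$V(\omega')\le\mathcal L_{\omega'}(\widehat u^h,\mu',\lambda')\le\mathcal L_\omega(\widehat u,(\mu')^h,\lambda')+C(h+\varepsilon+\varepsilon N_h(\widehat u)),$$
$$V(\omega)\le\mathcal L_\omega((\widehat u')^h,\mu,\lambda)\le\mathcal L_{\omega'}(\widehat u',\mu^h,\lambda)+C(h+\varepsilon+\varepsilon N_h(\mu)).$$
In view of (6), this gives
$$|V(\omega')-V(\omega)|\le C\big(h+\varepsilon+\varepsilon N_h(\widehat u)+\varepsilon N_h(\mu)\big).\tag{10}$$
Since $N_h(y)\le C\|y\|_1/h$, the choice $h=\sqrt\varepsilon$ yields (7).

Finally, $hN_h(y)\to0$ as $h\to0$ for smooth compactly supported $y$, and hence for every $y\in L_1$. Fix $\omega$ and take $h=\kappa\sqrt\varepsilon$. The right side of (10) involves only the solution and the multiplier at $\omega$, so
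$$\limsup_{\omega'\to\omega}|V(\omega')-V(\omega)|/\sqrt\varepsilon\le C\kappa .$$
Here $\kappa>0$ is arbitrary. ∎

**2. Problems with One and with Two Control Delays in the Restrictions.** The first part of the next theorem covers the regular problems of the form (47)–(51) in [1] with controls in $U$. Thus incommensurability of the control delay with the delays in the phase coordinates does no harm.

**Theorem 2.** 1) *Let the problem* (1)–(4) *be regular at $\omega^0$, and let $D_j=0$ for $j\ge2$. Then $V$ is Lipschitz in a neighborhood of $\omega^0$ with respect to all the delays.*

2) *There is a problem with two control delays, regular for all their values, whose minimum satisfies no Hölder condition of order $\gamma>1/2$ in any neighborhood of $(\vartheta_1,\vartheta_2)=(1,2)$.*

*Proof.* 1) Shrink $\Omega$ so that its diameter is small and $\vartheta_1$ is bounded away from zero on it. Define
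$$(Qy)(l\vartheta_1'+s)=y(l\vartheta_1+s),\qquad l\in Z,\quad0\le s<\min(\vartheta_1,\vartheta_1'),$$
and put $Qy=0$ at all other points. The adjoint is given by the same formula with $\vartheta_1$ and $\vartheta_1'$ interchanged.

Only boundedly many $l$ matter for functions supported in $[-\rho,T+\rho]$. Each of the corresponding intervals is translated by at most $C\varepsilon$, and the omitted gaps have total length at most $C\varepsilon$. Hence the assumptions of Property 4 hold with $h=C\varepsilon$.

Moreover, $S_{\vartheta_1'}Q=QS_{\vartheta_1}$, so the sum in (9) vanishes. By (5), (9) and (6),
$$V(\omega')\le\mathcal L_{\omega'}(Q\widehat u,\mu',\lambda')\le\mathcal L_\omega(\widehat u,Q^*\mu',\lambda')+C\varepsilon\le V(\omega)+C\varepsilon .$$
It remains to interchange $\omega$ and $\omega'$.

2) Take $T=3$, $\rho=4$, $U=[0,1]$ and consider
$$-\int_0^3u\,dt\to\min,\qquad u(t)+u(t-\vartheta_1)\le1,\quad u(t)+u(t-\vartheta_2)\le1 .$$
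The control $u=0$ shows that the problem is regular. In computing $V$ we may take $u=0$ for $t<0$.

Let $\vartheta_1=1$ and $\vartheta_2=2+1/N$, where $N$ is a positive integer. For $s\in[0,1/N)$ put $u_i=u(s+i/N)$, $0\le i<3N$. The restrictions say that $u_i+u_{i'}\le1$ whenever $|i-i'|\in\{N,2N+1\}$, that is, whenever $i-i'\equiv\pm N\pmod{3N+1}$.

Since $N$ and $3N+1$ are coprime, these pairs form a cycle of length $3N+1$ with one vertex removed. This is a path with $3N$ vertices, on which the maximum of $\sum u_i$ is $\lceil3N/2\rceil$. Hence
$$V(1,2+1/N)=\begin{cases}-3/2,&N\text{ even},\\-3/2-1/(2N),&N\text{ odd}.\end{cases}$$
In passing from $N$ to $N+1$, the delay changes by $\varepsilon=1/(N(N+1))$, while the minimum changes by at least $1/(2N+2)\ge\sqrt\varepsilon/3$. ∎

**3. Problems with Three Incommensurable Control Delays.** The preceding example uses special values of the delays. We now show that no null set of delays accounts for the exponent 1/2. Let $T=\rho=1$, and let $\vartheta=(\vartheta_1,\vartheta_2,\vartheta_3)$ vary in the open set
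$$\Delta=\{0<\vartheta_1<\vartheta_3,\quad0<\vartheta_2<\vartheta_3,\quad1/2<\vartheta_3<1\}.$$
Fix an integer $k\ge1$ and a number $M\ge1$. The controls are $u_1,\dots,u_k\in[-1,1]$ and $w\in[0,1]$, and we put $u_{k+1}\equiv0$.

*Problem $P(k,M)$.* With $\dot x=u_1$, $\varphi=0$ and a free right end, minimize
$$\int_0^1\Big(x-\frac{u_1}2+Mw\Big)dt=\int_0^1\Big(\Big(\frac12-t\Big)u_1+Mw\Big)dt\tag{11}$$
subject to
$$\begin{aligned}&|u_1(t)-u_1(t-\vartheta_1)|\le w(t),\\&|u_l(t)-u_l(t-\vartheta_2)-u_{l+1}(t)|\le w(t),\qquad l=1,\dots,k,\\&|u_l(t)-u_l(t-\vartheta_3)|\le w(t),\qquad l=1,\dots,k.\end{aligned}\tag{12}$$

Each line of (12) is a pair of linear restrictions. For $k=1$ they say simply that $|u_1(t)-u_1(t-\vartheta_j)|\le w(t)$ for $j=1,2,3$. The control $u_l=0$, $w=1$ shows that the problem is regular everywhere on $\Delta$. The zero control shows that $V\le0$. We shall see that $V$ vanishes on a large set, and that it has deep dips very close to the points of this set.

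Put $\alpha=\vartheta_1/\vartheta_3$, $\beta=\vartheta_2/\vartheta_3$ and $\mathbb T=R/Z$. For real $y$, let $\|y\|$ denote the distance from $y$ to the nearest integer. We impose the following condition on $\beta$.

(D) *For every sufficiently large $N$ there is an integer $s$ with $(\log N)^4\le s\le\sqrt N$ such that $\|n\beta\|\ge1/(2s)$ for $0<n<s$.*

Almost every $\beta$ satisfies (D). Indeed, the denominators $s_i$ of the convergents of $\beta$ have the stated separation property, and for almost every $\beta$ we have $s_{i+1}\le s_i^2$ for large $i$.

Liouville's number $\Lambda=\sum_{i\ge1}10^{-i!}$ also satisfies (D). For $s=10^{i!}$, the $i$-th partial sum is an irreducible fraction with denominator $s$, and it differs from $\Lambda$ by at most $2s^{-i-1}$. This gives the separation property for $i\ge2$. If $s$ is the largest such number not exceeding $\sqrt N$, then $s^{i+1}>\sqrt N$, and so $s\ge(\log N)^4$ for large $N$.

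**Lemma 1.** *Let $\beta$ satisfy* (D). *For almost every $\alpha$ there is $\Gamma<\infty$ such that*
$$\Big|\int_{\mathbb T}\Psi z\Big|\le\Gamma\,\mathcal E(z),\qquad\mathcal E(z):=\|(I-S_\alpha)z\|_1+\|(I-S_\beta)^kz\|_1,$$
*for all $z\in L_1(\mathbb T)$ and all functions $\Psi$ on $\mathbb T$ with zero mean and variation at most $2$.*

*Proof.* Here the constants may depend on $k$. Put $A_N(S)=(I+S+\dots+S^{N-1})/N$, $N_j=2^j$, $L_j=N_j^k$, and
$$P_j=A_{L_j}(S_\alpha)\big(I-(I-A_{N_j}(S_\beta))^k\big).$$
These operators commute, and $P_0=I$. The operator $I-A_N(S)$ is the product of $I-S$ and a polynomial in $S$ of norm at most $N$. Therefore
$$\|(I-P_j)z\|_1\le L_j\,\mathcal E(z).\tag{13}$$

Next, $P_j$ is the product of $A_{L_j}(S_\alpha)A_{N_j}(S_\beta)$ and an operator of norm at most $2^k$ in every $L_p$. We use two classical inequalities [9, Ch. 2, Theorems 5.1 and 2.5]. By Koksma's inequality, the average of $\Psi$ over points $y_1,\dots,y_R$ differs from $\int\Psi$ by at most $\operatorname{Var}\Psi$ times their discrepancy. By the Erdős–Turán inequality, for every positive integer $H$ this discrepancy is at most
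$$C\Big(\frac1H+\sum_{n=1}^H\frac1n\Big|\frac1R\sum_{l=1}^Re^{2\pi iny_l}\Big|\Big).$$
Apply them with $H=L_j^2$ to an arbitrary translate of the points $l\alpha+l'\beta$, $0\le l<L_j$, $0\le l'<N_j$. We obtain
$$\|P_j^*\Psi\|_\infty\le C\Theta_j,\qquad\Theta_j:=L_j^{-2}+\sum_{n\le L_j^2}\frac{a_{L_j}(n\alpha)\,a_{N_j}(n\beta)}n,\tag{14}$$
where $a_N(y)=\min(1,1/(2N\|y\|))$.

We claim that $\sum_jL_j\Theta_j<\infty$ for almost every $\alpha$. Take $s$ from (D) for $N=N_j$. If $\|n\beta\|\ge1/(4s)$, then $a_N(n\beta)\le2s/N$. The remaining positive integers $n$ are at least $s$, and any two of them differ by at least $s$. Hence
$$\sum_{n\le L_j^2}\frac{a_{N_j}(n\beta)}n\le(1+2\log L_j)\Big(\frac{2s}{N_j}+\frac1s\Big)=O(j^{-3}).$$
Since $\int_0^1a_L(n\alpha)\,d\alpha\le C\log(2L)/L$, it follows that $\int_0^1L_j\Theta_j\,d\alpha=O(j^{-2})$. This proves the claim.

Fix $\alpha$ for which the series converges. By (14), $\int\Psi P_jz\to0$. We also have the identity
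$$P_j-P_{j+1}=P_j(I-P_{j+1})-P_{j+1}(I-P_j).$$
Summing over $j$ and using (13) and (14), we get
$$\Big|\int\Psi z\Big|\le C\sum_{j\ge0}(\Theta_jL_{j+1}+\Theta_{j+1}L_j)\,\mathcal E(z)\le C\Big(\sum_{j\ge0}L_j\Theta_j\Big)\mathcal E(z).\qquad∎$$

**Lemma 2.** *If the conclusion of Lemma 1 holds for $(\alpha,\beta)$ and $M\ge\frac12+2^{k+2}\Gamma$, then $V(\vartheta)=0$ in Problem $P(k,M)$.*

*Proof.* Take an admissible control and put $W=\int_0^1w\,dt$. Let $\widetilde u_l$ be the $\vartheta_3$-periodic function equal to $u_l$ on $[0,\vartheta_3)$. Since $1<2\vartheta_3$, the last line of (12) gives
$$\int_{-\vartheta_3}^1|u_l-\widetilde u_l|\,dt\le W .$$
Define $z_l(s)=\widetilde u_l(\vartheta_3s)$ on $\mathbb T$. Integrating the other two lines of (12) over $[0,\vartheta_3]$, we find
$$\|(I-S_\alpha)z_1\|_1\le4W,\qquad\|(I-S_\beta)z_l-z_{l+1}\|_1\le4W .$$
Because
$$(I-S_\beta)^kz_1=\sum_{l=1}^k(I-S_\beta)^{k-l}\big((I-S_\beta)z_l-z_{l+1}\big),$$
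it follows that $\mathcal E(z_1)\le2^{k+2}W$.

Let $\psi(t)=(\frac12-t)1_{[0,1)}(t)$ and $\Psi(s)=\vartheta_3\sum_{i\in Z}\psi(\vartheta_3(s+i))$. Then $\Psi$ has zero mean and variation at most $2$ on $\mathbb T$, and $\int_R\psi\widetilde u_1=\int_{\mathbb T}\Psi z_1$. So the cost (11) is at least
$$MW-W/2-2^{k+2}\Gamma W\ge0.\qquad∎$$

**Lemma 3.** *Put $c_k=2^{-k}/(64\pi)$. Let an integer $n\ge2$ satisfy*
$$M(2\pi\|n\beta\|)^k\le c_k/n .\tag{15}$$
*If $\vartheta'=(\vartheta_1',\vartheta_2,\vartheta_3)\in\Delta$ and $n\vartheta_1'/\vartheta_3$ is an integer, then $V(\vartheta')\le-c_k/n$.*

*Proof.* Since $\max(|\cos y|,|\cos2y|)\ge1/2$, we can choose $n'\in\{n,2n\}$ so that $\kappa=2\pi n'/\vartheta_3$ satisfies $|\cos(\kappa/2)|\ge1/2$. Then $8\le\kappa\le8\pi n$, and
$$\Big|\int_0^1\Big(t-\frac12\Big)\sin\kappa\Big(t-\frac12\Big)dt\Big|=\Big|\frac{\cos(\kappa/2)}\kappa-\frac{2\sin(\kappa/2)}{\kappa^2}\Big|\ge\frac1{4\kappa}\ge\frac1{32\pi n}.$$
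Take
$$u_1=\pm2^{-k}\sin\kappa(t-\tfrac12),\qquad u_{l+1}=(I-S_{\vartheta_2})u_l\quad(l<k),\qquad w\equiv(2\pi\|n\beta\|)^k .$$
All the $u_l$ are bounded by $1$ and have the periods $\vartheta_1'$ and $\vartheta_3$. By (15), $w\le1$. The only left side in (12) which may be nonzero is
$$|(I-S_{\vartheta_2})^ku_1|\le2^{-k}(2\pi\|n'\beta\|)^k\le w .$$
So the control is admissible at $\vartheta'$. With the proper sign, its cost is at most $-2c_k/n+Mw\le-c_k/n$. ∎

These lemmas lead to two theorems. In both we consider the relation
$$\limsup_{\vartheta_1'\to\vartheta_1}\frac{|V(\vartheta_1',\vartheta_2,\vartheta_3)-V(\vartheta_1,\vartheta_2,\vartheta_3)|}{|\vartheta_1'-\vartheta_1|^\gamma}=\infty.\tag{16}$$

**Theorem 3.** *For every $\gamma>1/2$ and $\eta>0$ there are $k$ and $M$ such that the minimum in Problem $P(k,M)$ satisfies* (16) *at every $\vartheta\in\Delta$ outside a set of Lebesgue measure less than $\eta$.*

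*Proof.* Choose $k\ge2$ with $k/(2k-1)<\gamma$. The sets $K_M=\{\vartheta\in\Delta:V(\vartheta)=0\}$ increase with $M$, and by Theorem 1 they are closed in $\Delta$. By Lemmas 1 and 2 and Fubini's theorem, their union has full measure. Fix $M$ with $|\Delta\setminus K_M|<\eta$, and let $\vartheta\in K_M$ have irrational $\beta$.

Put $a=(c_k/M)^{1/k}/(2\pi)$. By Minkowski's theorem on linear forms, for every large $X$ there is an integer $n$ with
$$1\le n\le X,\qquad\|n\beta\|\le aX^{-1/k},\qquad\|n\alpha\|\le a^{-1}X^{1/k-1}.$$
Then (15) holds. Since $\beta$ is irrational, $n\to\infty$ as $X\to\infty$.

Let $\vartheta_1'$ be the multiple of $\vartheta_3/n$ nearest to $\vartheta_1$. Then
$$|\vartheta_1'-\vartheta_1|\le\|n\alpha\|/n\le a^{-1}n^{-(2k-1)/k},$$
so $\vartheta'\in\Delta$ for large $X$. Lemma 3 gives $|V(\vartheta')-V(\vartheta)|\ge c_k/n$. In particular $\vartheta_1'\ne\vartheta_1$, and (16) follows. ∎

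If two of the delays are suitably fixed, one problem serves for all $\gamma>1/2$ at once.

**Theorem 4.** *Fix $\vartheta_3\in(1/2,1)$ and $\vartheta_2=\Lambda\vartheta_3$, where $\Lambda=\sum_{i\ge1}10^{-i!}$. For every $\eta>0$ there is $M$ with the following property. For all $\vartheta_1\in(0,\vartheta_3)$ outside a set of measure less than $\eta$, the minimum in Problem $P(1,M)$ equals zero and satisfies* (16) *for every $\gamma>1/2$. Together with Theorem 1, this means that its pointwise Hölder exponent at these points is exactly $1/2$.*

*Proof.* Since $\Lambda$ satisfies (D), Lemmas 1 and 2 give an $M$ such that $V=0$ outside a set of values of $\vartheta_1$ of measure less than $\eta$. Fix a point where $V=0$.

For large $i$ put $s=10^{i!}$ and $N=s^{\lfloor i/3\rfloor}$. By Dirichlet's theorem there is $n=ls$, with $1\le l\le N$, such that $\|n\alpha\|\le1/N$. Since $\|s\Lambda\|\le2s^{-i}$, we have
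$$n\|n\Lambda\|\le2N^2s^{1-i}\to0\qquad(i\to\infty).$$
So (15) holds with $k=1$ for large $i$.

Let $\vartheta_1'$ be the multiple of $\vartheta_3/n$ nearest to $\vartheta_1$. Then $|\vartheta_1'-\vartheta_1|\le1/(nN)$, and $V(\vartheta')\le-c_1/n$ by Lemma 3. For $1/2<\gamma\le1$, the quotient in (16) is at least
$$c_1n^{\gamma-1}N^\gamma\ge c_1N^{2\gamma-1}s^{\gamma-1},$$
which tends to infinity with $i$. Larger $\gamma$ follow at once. ∎

**4. Some Consequences. The Role of the Assumptions.**

I. By Theorem 1, rounding all the delays of a regular problem to a common grid of small step $h$ changes the minimum by $O(\sqrt h)$. This bounds the error made when commensurability is imposed in order to apply the reduction of [2]. On the other hand, the minima in Theorems 3 and 4 can be non-differentiable in $\vartheta_1$ on a set of positive measure. In that case they are not of bounded variation, and so they cannot be recovered by integrating a sensitivity formula.

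II. Inequality (10) holds for any optimal control and any multiplier at $\omega$, with $C$ depending on the norm of the multiplier. Suppose that $y=\widehat u$ and $y=\mu$ both satisfy
$$\|S_hy-y\|_1=O(|h|^\sigma)\tag{17}$$
for some $0<\sigma\le1$. Then $N_h(y)=O(h^{\sigma-1})$. Taking $h=\varepsilon^{1/(2-\sigma)}$ in (10), we get
$$V(\omega')-V(\omega)=O(\varepsilon^{1/(2-\sigma)}).$$
At the points of Theorem 4 the zero control is optimal. Hence at these points *no multiplier $\mu$ satisfies* (17) *for any $\sigma>0$.* Thus, for regular problems, the class $L_\infty$ in which [1] places the multipliers cannot be strengthened by any positive order of smoothness, even when the coefficients and the optimal control are constant.

III. Condition b) cannot be omitted. Let $T=1$, $\rho=2$, $U=[-1,1]^2$, $\varphi=0$, and consider
$$-\int_0^1u_1\,dt\to\min,\qquad\dot x=u_1,\qquad x(t)\le u_2(t-\vartheta),\qquad u_2(t)\le1/2 .$$
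The control $(0,1/4)$ is strict for every $\vartheta$, so a) holds. Nevertheless $V=-1$ for $\vartheta\ge1$, while $V=-1/2$ for $\vartheta<1$, because in the latter case the restrictions force $x(1)\le1/2$.

IV. We have not determined whether two control delays suffice in Theorem 3, or whether the exceptional set there can be made null for a single problem. Nor do we claim that the exponent 1/2 remains sharp if the condition of generality of [1] is imposed in addition to regularity.
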